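# Characterizations of the solution set for quasiconvex programming without upper semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract** Suzuki and Kuroiwa proved that the minimizers of an upper semicontinuous quasiconvex function on a convex set are the feasible points which share a Martínez-Legaz subgradient with one known minimizer. This can fail when the objective has jumps, and even when it is continuous on a closed half-plane and infinite elsewhere.

We remove the semicontinuity assumption by using subgradients with several lexicographically ordered levels, and we determine how many levels are required. Fix a convex set $D$ of positive dimension which contains the feasible set and the domain of the objective. We classify quasiconvex objectives by the dimension of the convex sets along which they jump in $D$. For each class we give an exact formula, in terms of the faces of $D$, for the least number of levels that works for all convex feasible sets. Two levels suffice in every dimension if $D$ is polyhedral and the objective is upper semicontinuous on $D$. They also suffice if $D=\mathbb{R}^n$ and the jump set contains no triangle. Below the exact number, two functions of the class can have identical subdifferentials everywhere, a common minimizer, and different solution sets. We also prove optimality conditions, and we extend the characterization to convex constraints with $p$ integer variables, using the optimal number $2^p$ of known solutions.

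**Keywords** quasiconvex programming · solution set · subdifferential · optimality condition · lexicographic order

**Mathematics Subject Classification** 90C26 · 90C46 · 52A20 · 90C11

## 1 Introduction

We consider the problem

$$(P)\ \begin{cases}\text{minimize } f(x),\\ \text{subject to } x\in F,\end{cases}$$

where $f:\mathbb{R}^n\to\overline{\mathbb{R}}=[-\infty,\infty]$ is quasiconvex and $F\subset\mathbb{R}^n$. The set $F$ is convex unless stated otherwise. Our aim is to describe the solution set $S$ by means of subgradients and a known solution $\bar x$.

Descriptions of this kind go back to Mangasarian [10] and Burke and Ferris [4], who treated convex objectives. Suzuki and Kuroiwa [21] obtained them for upper semicontinuous (usc) essentially quasiconvex objectives. In [22] they covered all usc quasiconvex objectives by using the Martínez-Legaz subdifferential $\partial^M$: for $x\in F$,

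$$x\in S\iff \partial^Mf(\bar x)\cap\partial^Mf(x)\ne\emptyset. \tag{1}$$

Later papers deal with differentiable objectives [8], constraint qualifications and Karush-Kuhn-Tucker conditions [18,19], and quasiconjugate functions [20].

The theorem of [22] requires upper semicontinuity on all of $\mathbb{R}^n$. This excludes every function whose domain is not open, and every discontinuous lower semicontinuous function. For such functions (1) can be false. A classical remedy for the failure of ordinary separation is to replace an affine function by $k$ affine functions, called levels, which are read in lexicographic order [11,14]. The general lexicographic separation theorem, however, uses a number of levels that grows with $n$. To our knowledge, the number needed for (1) has not been determined.

We determine it here. Let $D$ be a convex set of positive dimension containing $F$ and the domain of $f$. Let $Q_1(D)$ consist of the quasiconvex functions with domain in $D$ that are usc along the segments of $D$. For $m\ge2$, let $Q_m(D)$ consist of those for which the set of points where this property fails contains no $m$-dimensional convex set. Every quasiconvex function with domain in $D$ belongs to one of these classes. Our main result, Theorem 3.2, states that the $k$-level version of (1) holds for all $f\in Q_m(D)$, all convex $F\subset D$ and all $\bar x\in S$ if and only if

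$$k\ \ge\ \kappa_m(D):=\max_G\big(d(G)+\min\{m,\dim G\}\big). \tag{2}$$

Here $G$ ranges over the faces of $D$ of positive dimension, and $d(G)$ is the number of successive exposing steps needed to reach $G$. The characterization of [22] is contained in the case $\kappa_1(\mathbb{R}^n)=1$. When $k<\kappa_m(D)$, no other formula can replace (1) on this class: the whole $k$-level subdifferential map, together with $F$ and $\bar x$, does not determine $S$. We also extend (1) to intersections of convex sets with $\mathbb{Z}^p\times\mathbb{R}^{n-p}$. For usc objectives, this extension uses only $\partial^M$.

Section 2 collects notation and known results. Section 3 contains the optimality conditions, the characterizations and the proofs of sharpness. Section 4 relates them to earlier work.

## 2 Preliminaries

We write $\operatorname{ri}A$, $\operatorname{aff}A$ and $\operatorname{conv}A$ for the relative interior, affine hull and convex hull of $A\subset\mathbb{R}^n$. The unit vectors are $u_1,\dots,u_n$, and $\delta_F^*$ is the support function of $F$. For $f:\mathbb{R}^n\to\overline{\mathbb{R}}$ and $\alpha\in\overline{\mathbb{R}}$, put

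$$L(f,<,\alpha)=\{y\in\mathbb{R}^n\mid f(y)<\alpha\},\qquad \operatorname{dom}f=L(f,<,\infty).$$

The function $f$ is quasiconvex when all these sets are convex. Its Martínez-Legaz subdifferential [12] at $x$ is

$$\partial^Mf(x)=\{(v,t)\in\mathbb{R}^{n+1}\mid \langle v,x\rangle\ge t,\ \inf\{f(y)\mid\langle v,y\rangle\ge t\}\ge f(x)\}.$$

The result to be improved is the following.

**Theorem 2.1** [22, Theorems 3.1 and 3.2] *Let $f$ be usc and quasiconvex on $\mathbb{R}^n$, and let $F$ be convex. A point $x\in F$ solves (P) if and only if $0\in\partial^Mf(x)+\operatorname{epi}\delta_F^*$. If $\bar x\in S$, then*

$$S=\{x\in F\mid\partial^Mf(\bar x)\cap\partial^Mf(x)\ne\emptyset\}=\{x\in F\mid\exists(v,t)\in\partial^Mf(x)\text{ s.t. }\langle v,\bar x\rangle\ge t\}.$$

Continuity of $f$ on its domain is not enough for these conclusions.

*Example 2.1* Let $\theta(s)=\min\{s,\max\{0,s-1\}\}$ and $D=\mathbb{R}\times[0,\infty)$. Put $f(y)=\theta(y_1-\sqrt{y_2})$ on $D$ and $f=\infty$ elsewhere. Then $f$ is quasiconvex, and it is continuous on $D$. For $F=[0,2]\times\{0\}$ we have $S=[0,1]\times\{0\}$.

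Suppose that $(v,t)\in\partial^Mf(0)$. Then $\langle v,y\rangle<t\le0$ whenever $f(y)<0$. The point $y=(-1,0)$ gives $v_1>0$. The points $y=(s,4s^2)$ give $v_1+4v_2s<0$ for all $s>0$, which is impossible. So $\partial^Mf(0)=\emptyset$, and the solution $\bar x=0$ belongs to neither of the two sets in Theorem 2.1.

We shall use two classical theorems.

**Theorem 2.2** [16, Theorems 11.3 and 20.2] *Let $F,A\subset\mathbb{R}^n$ be nonempty disjoint convex sets. There is an affine function $h$, nonconstant on $F\cup A$, with $h\ge0$ on $F$ and $h\le0$ on $A$. If $F$ is polyhedral, $h$ can be chosen not identically zero on $A$.*

**Theorem 2.3** [6] *If finitely many convex subsets of $\mathbb{R}^p$ have no common point in $\mathbb{Z}^p$, then some subfamily of at most $2^p$ of them has no common point in $\mathbb{Z}^p$.*

For $z\in\mathbb{R}^k$, we write $z\prec0$ if $z\neq0$ and its first nonzero coordinate is negative, and $z\succeq0$ otherwise. The relations $z\succ0$ and $z\preceq0$ mean $-z\prec0$ and $-z\succeq0$. Each of these four conditions defines a convex set. Let $\mathcal A_k$ be the set of affine maps $h=(h_1,\dots,h_k):\mathbb{R}^n\to\mathbb{R}^k$, where $\mathbb{R}^0=\{0\}$.

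A *face* of a convex set $D$ is a nonempty convex set $G\subset D$ which contains every segment of $D$ whose relative interior it meets. We use the following facts [16, Section 18]. A face satisfies $G=D\cap\operatorname{aff}G$, so it is closed in $D$. The only face that meets $\operatorname{ri}D$ is $D$. A nonempty convex set $F\subset D$ lies in a smallest face $G$, and $\operatorname{ri}F\subset\operatorname{ri}G$.

The *depth* $d(G)=d_D(G)$ of a face is the least $j\ge0$ for which some $h\in\mathcal A_j$ satisfies $h=0$ on $G$ and $h\prec0$ on $D\setminus G$. Thus $d(G)=0$ exactly when $G=D$, and $d(G)\le1$ exactly when $G$ is exposed. That every face has such a description is due to Martínez-Legaz [13]. Moreover,

$$d(G)\le\dim D-\dim G. \tag{3}$$

Indeed, if $G\ne D$, take a supporting hyperplane of $D$ at a point of $\operatorname{ri}G$ which does not contain $D$. It cuts $D$ in a convex set of smaller dimension having $G$ as a face, and we repeat this step until we reach $G$.

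## 3 Characterizations of the solution set without upper semicontinuity

From now on, $D\subset\mathbb{R}^n$ is a convex set with $\dim D\ge1$, and $Q(D)$ is the set of quasiconvex functions $f:\mathbb{R}^n\to\overline{\mathbb{R}}$ with $\operatorname{dom}f\subset D$. Feasible sets are taken inside $D$. The choice $D=\mathbb{R}^n$ is always possible. If $F$ meets $\operatorname{dom}f$, any $D\supset\operatorname{dom}f$ may be used, because replacing $F$ by $F\cap D$ does not change $S$.

The *jump set* of $f\in Q(D)$ is

$$J(f)=\Big\{a\in D\ \Big|\ \exists w\in D\text{ s.t. }\limsup_{s\downarrow0}f(a+s(w-a))>f(a)\Big\}.$$

Let $Q_1(D)=\{f\in Q(D)\mid J(f)=\emptyset\}$, and for $m\ge2$ let

$$Q_m(D)=\{f\in Q(D)\mid J(f)\text{ contains no convex set of dimension }m\}.$$

These classes increase with $m$, and $Q_m(D)=Q(D)$ for $m>\dim D$. A point at which the restriction $f|_D$ is usc is not in $J(f)$. Hence $Q_1(D)$ contains every $f\in Q(D)$ that is usc on $D$. It also contains every proper convex function with domain $D$.

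For $k\ge1$, define the *$k$-level subdifferential* and the set of valid inequalities for $F$ by

$$\partial_kf(x)=\{h\in\mathcal A_k\mid h(x)\succeq0,\ \inf\{f(y)\mid h(y)\succeq0\}\ge f(x)\},$$

$$P_k(F)=\{h\in\mathcal A_k\mid h\succeq0\text{ on }F\}.$$

If $(v,t)$ is identified with $\langle v,\cdot\rangle-t$, then $\partial_1f=\partial^Mf$ and $P_1(F)=-\operatorname{epi}\delta_F^*$.

We say that $h\in\mathcal A_k$ *separates $F$ from $A$* if $h\succeq0$ on $F$ and $h\prec0$ on $A$. Then

$$h\in\partial_kf(x)\iff h\text{ separates }\{x\}\text{ from }L(f,<,f(x)). \tag{4}$$

Let $\ell(F,A)$ be the least $k\ge0$ for which a separating map exists, or $\infty$ if there is none. Appending zero components gives separating maps for all larger $k$. Note that $\ell(F,A)=0$ if and only if $A=\emptyset$. If $h\in\mathcal A_j$ satisfies $h\succeq0$ on $F$ and $h\preceq0$ on $A$, and $Z=h^{-1}(0)$, then appending components to $h$ gives

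$$\ell(F,A)\le j+\ell(F\cap Z,A\cap Z)\le j+\ell(F,A\cap Z). \tag{5}$$

Let $\kappa_m(D)$ be as in (2). By (3) and the choice $G=D$, we have $\min\{m,\dim D\}\le\kappa_m(D)\le\dim D$. We also have

$$d(G)+\min\{m,\dim G\}\le\kappa_m(D)\quad\text{for every face }G\text{ of }D. \tag{6}$$

Only the case $\dim G=0$ needs an argument. Let $h\in\mathcal A_j$ realize $j=d(G)\ge1$. The set $G'=\{y\in D\mid h_1(y)=\dots=h_{j-1}(y)=0\}$ is a face of $D$. It is larger than $G$ by minimality of $j$, so $\dim G'\ge1$. Appending $h_j$ to a map realizing $d(G')$ shows that $d(G)\le d(G')+1\le\kappa_m(D)$.

Part (i) of the next lemma is a form of the lexicographic separation theorem [11,14]. We include its proof in order to count the levels.

**Lemma 3.1** *Let $F,A\subset\mathbb{R}^n$ be disjoint convex sets.*

(i) *If both lie in an affine set $E$ of dimension $g$, then $\ell(F,A)\le g+1$. If moreover $F$ is closed and $g\ge1$, then $\ell(F,A)\le g$.*

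(ii) *If $F$ is polyhedral and $A\neq\emptyset$, then $\ell(F,A)\le\max\{1,\dim A\}$.*

*Proof* If one of the sets is empty, a constant function shows that $\ell(F,A)\le1$. This covers $g=0$. Assume that both are nonempty.

(i) If $g=1$ and $F$ is closed, choose an affine coordinate $\xi$ on $E$ in which $A$ lies to the left of $F$. Then $\xi-\min_F\xi$ separates $F$ from $A$. In general, take $h$ from Theorem 2.2. The affine set $E\cap h^{-1}(0)$ has dimension $g-1$, so both assertions follow from (5) by induction on $g$.

(ii) Suppose that $\dim A\le1$. Take a line $E\supset A$, and let $A'$ be the component of $E\setminus F$ containing $A$. It is an open interval of $E$. Theorem 2.2 gives an affine function $h$ with $h\ge0$ on $F$ and $h\le0$ on $A'$, not identically zero on $A'$. Since $A'$ is an open interval, $h<0$ on $A'$. Hence $\ell(F,A)\le1$.

If $\dim A\ge2$, apply Theorem 2.2 to $F$ and $A$, with $h$ not identically zero on $A$. Then $A\cap h^{-1}(0)$ is empty or has dimension less than $\dim A$. By (5) and induction, $\ell(F,A)\le1+(\dim A-1)$. ∎

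We first prove the optimality condition.

**Theorem 3.1** *Let $f\in Q(D)$, let $F\subset D$ be nonempty and convex, and let $G$ be the smallest face of $D$ containing $F$. Let $k\ge1$, and assume one of the following:*

(a) *$f\in Q_m(D)$, $k\ge d(G)+\min\{m,\dim G\}$, and either $m=1$ or $F$ is polyhedral;*

(b) *$F$ is closed and $k\ge\dim D$;*

(c) *$k\ge\dim D+1$.*

*Then, for $x\in F$, the following are equivalent:*

(i) $f(x)=\min_{y\in F}f(y)$;

(ii) $\partial_kf(x)\cap P_k(F)\ne\emptyset$.

*Proof* Put $A=L(f,<,f(x))$, a convex subset of $D$. By (4), statement (ii) means that $\ell(F,A)\le k$. This implies $F\cap A=\emptyset$, which is (i).

Conversely, let $F\cap A=\emptyset$. Under (b) or (c), apply Lemma 3.1 (i) with $E=\operatorname{aff}D$. Assume (a), and put $A_0=A\cap G$. Applying (5) to a map realizing $d(G)$ gives $\ell(F,A)\le d(G)+\ell(F,A_0)$. It remains to prove that

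$$\ell(F,A_0)\le\min\{m,\dim G\}. \tag{7}$$

This is clear if $A_0=\emptyset$. Otherwise $\dim G\ge1$, and Theorem 2.2 gives an affine function $h$, nonconstant on $G$, with $h\ge0$ on $F$ and $h\le0$ on $A_0$. Since $F$ meets $\operatorname{ri}G$, there is $w\in G$ with $h(w)>0$.

Let $B=A_0\cap h^{-1}(0)$. For $a\in B$ and $s\in(0,1]$, the point $a+s(w-a)$ lies in $G$, and $h$ is positive there. So this point is not in $A$, and

$$f(a+s(w-a))\ge f(x)>f(a).$$

Thus $B$ is a convex subset of $J(f)$.

If $B=\emptyset$, then $h$ separates $F$ from $A_0$, and (7) holds. If $B\ne\emptyset$, then $m\ge2$, $F$ is polyhedral, and $\dim B\le m-1$. By (5) and Lemma 3.1 (ii),

$$\ell(F,A_0)\le1+\ell(F,B)\le m.$$

Lemma 3.1 (ii), applied to $A_0$ itself, also gives $\ell(F,A_0)\le\dim G$. This proves (7). ∎

The lower bounds rest on the next lemma. It says that the levels spent in reaching a face cannot also be used inside that face.

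**Lemma 3.2** *Let $G$ be a face of a convex set $C$, let $z\in\operatorname{ri}G$, and let $B\subset G\setminus\{z\}$ be nonempty. Then*

$$\ell(\{z\},(C\setminus G)\cup B)\ge d_C(G)+\ell(\{z\},B).$$

*Proof* Let $h\in\mathcal A_k$ separate $\{z\}$ from $(C\setminus G)\cup B$. Let $j\in\{0,\dots,k\}$ be the largest index such that $h_1,\dots,h_j$ vanish on $G$. Since $B\ne\emptyset$, we have $j<k$. The map $(h_{j+1},\dots,h_k)$ separates $\{z\}$ from $B$. Hence $k-j\ge\ell(\{z\},B)$ and $h_{j+1}(z)\ge0$.

It suffices to show that $(h_1,\dots,h_j)\prec0$ on $C\setminus G$, since then $j\ge d_C(G)$. If this fails, then $h_1,\dots,h_j$ all vanish at some $y\in C\setminus G$. Let $w\in G$ and $s\in(0,1]$. The point $w+s(y-w)$ lies in $C\setminus G$, because $G$ is a face. The functions $h_1,\dots,h_j$ vanish there, so $h_{j+1}\le0$ there. Letting $s\downarrow0$, we obtain $h_{j+1}\le0$ on $G$. Since $h_{j+1}(z)\ge0$ and $z\in\operatorname{ri}G$, it follows that $h_{j+1}$ vanishes on $G$. This contradicts the choice of $j$. ∎

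For any feasible set $F$ and any $\bar x\in S$, define, with the indices used in [22],

$$S_2^k(\bar x)=\{x\in F\mid\partial_kf(\bar x)\cap\partial_kf(x)\ne\emptyset\},$$

$$S_6^k(\bar x)=\{x\in F\mid\exists h\in\partial_kf(x)\text{ s.t. }h(\bar x)\succeq0\}.$$

We always have

$$S_2^k(\bar x)\subset S_6^k(\bar x)\subset S, \tag{8}$$

because $h\in\partial_kf(x)$ and $h(\bar x)\succeq0$ imply $f(\bar x)\ge f(x)$. We can now state the main theorem.

**Theorem 3.2** *Let $D\subset\mathbb{R}^n$ be convex with $\dim D\ge1$, and let $k,m\ge1$. The following are equivalent:*

(i) $k\ge\kappa_m(D)$;

(ii) *for every $f\in Q_m(D)$, every convex $F\subset D$ and every $\bar x\in S$,*
$$S=S_2^k(\bar x)=S_6^k(\bar x);$$

(iii) *$\partial_kf(x)\ne\emptyset$ for every $f\in Q_m(D)$ and every $x\in D$;*

(iv) *if $f_1,f_2\in Q_m(D)$ satisfy $\partial_kf_1(x)=\partial_kf_2(x)$ for all $x\in\mathbb{R}^n$ and have a common minimizer on a convex set $F\subset D$, then they have the same minimizers on $F$.*

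*Proof* Assume (i), and let $x\in S$. The segment $I=[\bar x,x]$ is polyhedral, and $x$ minimizes $f$ on $I$. By (6) and Theorem 3.1 (a), there is $h\in\partial_kf(x)\cap P_k(I)$. Since $h(\bar x)\succeq0$ and $f(\bar x)=f(x)$, we also have $h\in\partial_kf(\bar x)$. Together with (8), this proves (ii).

Statement (ii) gives (iii) on taking $F=\{x\}$. It gives (iv) because $S_2^k(\bar x)$ depends only on $F$, $\bar x$ and the map $\partial_kf$.

Now let $k<\kappa_m(D)$. We construct two functions which violate (iii) and (iv).

*Step 1: three nested convex sets.* Choose a face $G$ of dimension $g\ge1$ such that $d(G)+r>k$, where $r=\min\{m,g\}$. After an affine change of coordinates, we may assume that

$$\operatorname{aff}G=\operatorname{span}\{u_1,\dots,u_g\},\qquad[0,3u_r]\subset\operatorname{ri}G.$$

We define sets $B_i$ for $i=1,2,3$. If $r=1$, let $B_i=\{y\in\operatorname{ri}G\mid y_1<i\}$. If $r\ge2$, let $W=\operatorname{span}\{u_2,\dots,u_r\}$ and

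$$B_i=\{y\in\operatorname{ri}G\mid y_1<0\}\cup\{y\in W\cap\operatorname{ri}G\mid y-iu_r\prec0\}.$$

In both cases $B_1\subset B_2\subset B_3$ are convex subsets of $\operatorname{ri}G$, and

$$\tau u_r\in B_i\iff\tau<i\qquad(0\le\tau\le3). \tag{9}$$

Put $A_i=(D\setminus G)\cup B_i$. This set is convex, because an open segment of $D$ with an endpoint outside $G$ lies in $D\setminus G$.

*Step 2: the number of levels.* We claim that

$$\ell(\{x\},B_1)\ge r\qquad\text{for all }x\in B_3\setminus B_1. \tag{10}$$

For $r=1$ this holds because $0\in B_1$. Let $r\ge2$. Then $x=\tau u_r$ with $1\le\tau<3$. Put $T_0=B_1$ and $C_1=\{y\in\operatorname{ri}G\mid y_1\le0\}$, and define

$$T_j=\{y\in B_1\mid y_1=\dots=y_j=0\}\qquad(1\le j\le r-1),$$

$$C_j=\{y\in W\cap\operatorname{ri}G\mid y_1=\dots=y_{j-1}=0,\ y_j\le0\}\qquad(2\le j\le r-1).$$

For $1\le j\le r-1$, the set $G_j=\{y\in C_j\mid y_j=0\}$ is a proper face of $C_j$. It is relatively open and contains $x$. Moreover $0\in T_j\subset G_j\setminus\{x\}$ and $T_{j-1}=(C_j\setminus G_j)\cup T_j$. Lemma 3.2 gives $\ell(\{x\},T_{j-1})\ge1+\ell(\{x\},T_j)$. Since $\ell(\{x\},T_{r-1})\ge1$, we obtain (10).

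One more application of Lemma 3.2 yields

$$\ell(\{x\},A_1)\ge d(G)+r>k\qquad\text{for all }x\in A_3\setminus A_1. \tag{11}$$

*Step 3: the functions.* For $i=1,2$, define

$$f_i(y)=\begin{cases}0&y\in A_1,\\ 1&y\in A_2\setminus A_1,\\ i&y\in A_3\setminus A_2,\\ 3&y\in D\setminus A_3,\\ \infty&y\notin D.\end{cases}$$

Their level sets are convex, so $f_1,f_2\in Q(D)$.

If $r=1$, the sets $A_1,A_2,A_3$ are open in $D$, because $G$ is closed in $D$ and $B_1,B_2,B_3$ are open in $G$. Both functions are then usc on $D$. If $r\ge2$, both vanish on $(D\setminus G)\cup\{y\in\operatorname{ri}G\mid y_1<0\}$, which is open in $D$. On $D\setminus A_3$ they take their largest value over $D$. All remaining points of $D$ lie in $W$, so $J(f_i)\subset W$, and $\dim W=r-1<m$. In either case $f_1,f_2\in Q_m(D)$.

If $x\in A_3\setminus A_1$, both sets $L(f_i,<,f_i(x))$ contain $A_1$. By (4) and (11), $\partial_kf_1(x)=\partial_kf_2(x)=\emptyset$. This applies to $x=u_r$, so (iii) fails.

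If $x$ lies in $A_1$, in $D\setminus A_3$ or outside $D$, then $L(f_i,<,f_i(x))$ equals $\emptyset$, $A_3$ or $D$, respectively, for both $i$. Hence $\partial_kf_1=\partial_kf_2$ on $\mathbb{R}^n$. Take $F=[u_r,2u_r]$. By (9), the solution set of $f_1$ is $F$, while that of $f_2$ is $F\setminus\{2u_r\}$. So (iv) fails. ∎

*Remark 3.1* Lower semicontinuity alone does not reduce the number of levels below $n$. Let $B_1=\{y\in\mathbb{R}^n\mid y-u_n\prec0\}$. This is the set in (10) for $G=D=\mathbb{R}^n$ and $r=n$. Being convex and $\sigma$-compact, it is the union of an increasing sequence of compact convex sets $K_1,K_2,\dots$. Put $f(y)=-1/\min\{j\mid y\in K_j\}$ on $B_1$ and $f=0$ elsewhere. Then $f$ is bounded, lower semicontinuous and quasiconvex, and $\partial_kf(u_n)=\emptyset$ for $k<n$.

The functions in the proof of Theorem 3.2 are step functions. On compact sets, the number $\kappa_1(D)$ is also needed for continuous convex objectives.

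**Theorem 3.3** *Let $D$ be compact and $1\le k<\kappa_1(D)$. There is a convex function $f$ with domain $D$, finite and continuous on $D$, such that $\partial_kf(\bar x)=\emptyset$ for some $\bar x\in D$. In particular, the characterization in Theorem 3.2 (ii) fails for this $f$ and $F=\{\bar x\}$.*

*Proof* Choose a face $G$ with $\dim G\ge1$ and $d(G)\ge k$. Assume that $0\in\operatorname{ri}G$, and let $\rho(y)$ be the distance from $y$ to the compact set $G$.

For $j\ge1$, the set $\Gamma_j=\operatorname{conv}\{(y,j\rho(y))\mid y\in D\}$ is compact. Since $G$ is a face, $(0,\tau)\in\Gamma_j$ holds exactly when $\tau=0$. Strong separation of $\Gamma_j$ from $\{0\}\times[1/j,\infty)$ gives $w,\beta,\gamma$ with

$$\langle w,y\rangle+\beta\tau<\gamma<\beta/j\qquad\text{for all }(y,\tau)\in\Gamma_j.$$

Here $\gamma>0$, and hence $\beta>0$. The affine function $a_j=(\gamma-\langle w,\cdot\rangle)/\beta$ satisfies $a_j\ge j\rho$ on $D$ and $a_j(0)<1/j$.

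Let $\varphi=\inf_ja_j$ on $D$. This function is concave and usc, with $\varphi\ge\rho$ and $\varphi(0)=0$. Since $0\in\operatorname{ri}G$, it vanishes on $G$. Being usc and nonnegative, it is continuous at the points of $G$. Near a point of $D\setminus G$, the bound $a_j\ge j\rho$ shows that $\varphi$ is the minimum of finitely many $a_j$. So $\varphi$ is continuous on $D$.

Take $c\in G\setminus\{0\}$. Put $f(y)=\langle c,y\rangle-\sqrt{\varphi(y)}$ on $D$ and $f=\infty$ elsewhere. Then $f$ is convex, it is continuous on $D$, and $f(0)=0$.

Suppose that $h\in\partial_kf(0)$. Then $h\prec0$ on the nonempty set $B=\{y\in G\mid\langle c,y\rangle<0\}$. For $y\in D\setminus G$ and small $s>0$,

$$f(sy)\le s\langle c,y\rangle-\sqrt{s\varphi(y)}<0.$$

Thus $(1-s)h(0)+sh(y)\prec0$, and $h(0)\succeq0$ forces $h(y)\prec0$. So $h$ separates $\{0\}$ from $(D\setminus G)\cup B$. Lemma 3.2 gives $k\ge d(G)+1$, a contradiction. ∎

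*Example 3.1* In Example 2.1 we have $f\in Q_1(D)$ and $\kappa_1(D)=2$. Let $h(y)=(-y_2,y_1)$. The points of $D$ at which $h\succeq0$ form the ray $[0,\infty)\times\{0\}$, and the infimum of $f$ on this ray is $0$. So, for $x\in F$, we have $h\in\partial_2f(x)$ exactly when $x\in[0,1]\times\{0\}$. The second level recovers the whole solution set.

Finally, we allow integer variables. Call a set of solutions *independent* if their subdifferentials $\partial_kf$ are pairwise disjoint.

**Theorem 3.4** *Let $f\in Q_m(D)$ and $k\ge\kappa_m(D)$. Let $F=C\cap(\mathbb{Z}^p\times\mathbb{R}^{n-p})$, where $C\subset D$ is convex and $0\le p\le n$, and assume that $S\ne\emptyset$. Then every independent set has at most $2^p$ elements. For every inclusion-maximal independent set $\{\bar x_1,\dots,\bar x_N\}$,*

$$S=\bigcup_{i=1}^NS_2^k(\bar x_i)=\bigcup_{i=1}^NS_6^k(\bar x_i).$$

*For $D=C=\mathbb{R}^n$, there is a convex quadratic objective for which, whatever $k$ is, such a representation needs $2^p$ solutions.*

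*Proof* Let $\alpha$ be the optimal value, and let $\{\bar x_1,\dots,\bar x_N\}$ be independent with $N\ge2$. For $i<j$, the segment $[\bar x_i,\bar x_j]$ contains a point $a_{ij}$ with $f(a_{ij})<\alpha$. Otherwise both endpoints would minimize $f$ on the segment, and Theorem 3.2 would give them a common subgradient.

The polytope $K=\operatorname{conv}\{a_{ij}\mid i<j\}$ lies in $C\cap L(f,<,\alpha)$. It therefore misses $\mathbb{Z}^p\times\mathbb{R}^{n-p}$, and in particular $p\ge1$. Let $\pi$ be the projection onto the first $p$ coordinates. The polytope $\pi(K)$ is a finite intersection of closed half-spaces and contains no integer point. By Theorem 2.3, we can select at most $2^p$ of these half-spaces with no common integer point.

Each $\pi(\bar x_i)$ lies outside one of the selected half-spaces. No two points $\pi(\bar x_i)$ and $\pi(\bar x_j)$ with $i<j$ lie outside the same one, since then $\pi(a_{ij})$ would also lie outside it. Hence $N\le2^p$.

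Now let the independent set be maximal. The subdifferential at any other solution meets some $\partial_kf(\bar x_i)$. Each $\partial_kf(\bar x_i)$ is nonempty by Theorem 3.2 (iii). Thus $S\subset\bigcup_iS_2^k(\bar x_i)$, and (8) gives the equalities.

For the last assertion, take $f(y)=\sum_{i=1}^p(y_i-\frac12)^2$, so that $S=\{0,1\}^p\times\mathbb{R}^{n-p}$. If $x\in S_6^k(\bar x)$, some $h\in\partial_kf(x)$ satisfies $h\succeq0$ on $[\bar x,x]$. Hence $f((x+\bar x)/2)\ge f(x)$, which forces $x$ and $\bar x$ to have the same first $p$ coordinates. ∎

## 4 Comparisons

We begin with $D=\mathbb{R}^n$. Its only face is $\mathbb{R}^n$ itself, so Theorem 3.2 takes the following form.

**Corollary 4.1** *The equalities $S=S_2^k(\bar x)=S_6^k(\bar x)$ hold for all $f\in Q_m(\mathbb{R}^n)$, all convex $F$ and all $\bar x\in S$ if and only if $k\ge\min\{m,n\}$. In particular, $n$ levels are necessary and sufficient for the class of all quasiconvex functions on $\mathbb{R}^n$.*

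For $m=k=1$, Corollary 4.1 and Theorem 3.1 (a) contain Theorem 2.1. In the same case, Theorem 3.4 extends the characterization of [22] to mixed-integer problems without changing the subdifferential.

The invariance results for $\partial^Mf$ in [22, Section 4] require essential quasiconvexity. The following property, modeled on the convex case [4], does not.

**Theorem 4.1** *Under the assumptions of Theorem 3.1, let $\bar x\in S$. The set $\Lambda=\partial_kf(x)\cap P_k(F)$ is nonempty and is the same for all $x\in S$. For every $h\in\Lambda$,*

$$S=\{x\in F\mid h\in\partial_kf(x)\}=S_2^k(\bar x)=S_6^k(\bar x).$$

*Proof* For $x\in S$, the set $\partial_kf(x)\cap P_k(F)$ consists of the maps in $\mathcal A_k$ that separate $F$ from $L(f,<,f(\bar x))$. So it does not depend on $x$, and it is nonempty by Theorem 3.1. Hence $S\subset\{x\in F\mid h\in\partial_kf(x)\}\subset S_2^k(\bar x)$, and (8) applies. ∎

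Next we consider objectives that are usc only on $D$. They cannot in general be reduced to Theorem 2.1 by extension. De Bernardi and Veselý [5, Proposition 8.3] show that a usc quasiconvex function on a rectangle need not have a usc quasiconvex extension to the plane. Our results identify the sets $D$ on which the original subdifferential still suffices.

**Corollary 4.2** *Let $D\subset\mathbb{R}^n$ be convex with $\dim D\ge1$.*

(i) *The conclusions of Theorem 2.1 hold for all $f\in Q_1(D)$ and all convex $F\subset D$ if and only if $D\setminus\operatorname{ri}D$ contains no nondegenerate segment.*

(ii) *For any $D$, they hold whenever $f\in Q_1(D)$ and the convex set $F\subset D$ meets $\operatorname{ri}D$.*

(iii) *The equalities $S=S_2^2(\bar x)=S_6^2(\bar x)$ hold for all $f\in Q_1(D)$, all convex $F\subset D$ and all $\bar x\in S$ if and only if every face of $D$ of positive dimension is exposed.*

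*Proof* We have $\kappa_1(D)=1+\max\{d(G)\mid\dim G\ge1\}$, so (iii) follows from Theorem 3.2. The equality $\kappa_1(D)=1$ means that every proper face is a point. This is the condition in (i), because proper faces lie in $D\setminus\operatorname{ri}D$, and the smallest face containing a segment of $D\setminus\operatorname{ri}D$ is proper. Thus (i) follows from (6) and Theorems 3.1 and 3.2. In (ii), the smallest face containing $F$ is $D$, so Theorems 3.1 and 4.1 apply with $k=1$. ∎

Part (iii) covers all polyhedra and the cones of positive semidefinite matrices, in any dimension.

In [22], the characterization of $S$ is deduced from the optimality condition on $F$. In Theorem 3.2 we applied the optimality condition only to segments. The next example shows that the first route cannot give the exact number of levels.

*Example 4.1* Let $n\ge2$ and $D=\mathbb{R}^n$. Put $f=0$ on $A=\{-su_n\mid0<s\le1\}$ and $f=1$ elsewhere. Then $J(f)\subset A$, so $f\in Q_2(\mathbb{R}^n)$. By Corollary 4.1, two levels characterize the solution set for every convex $F$.

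Let $q^1,q^2,\dots$ enumerate the rational vectors $q\succ0$, and let

$$F=\operatorname{conv}\big(\{0\}\cup\{q^i/(i\|q^i\|)\mid i\ge1\}\big).$$

This set is compact and misses $A$, so $S=F$. We show that the optimality condition needs $n$ levels.

Suppose that $h\in\mathcal A_k$ separates $F$ from $A$, and put $W_j=\{y\mid y_1=\dots=y_j=0\}$, with $W_0=\mathbb{R}^n$. Let $1\le j\le n$, and assume that $h_1,\dots,h_{j-1}$ vanish on $W_{j-1}$. Since $A\subset W_{j-1}$, we have $k\ge j$, $h_j\le0$ on $A$, and $h_j\ge0$ on $F\cap W_{j-1}$. Hence $h_j(0)=0$. By homogeneity and density, $h_j\ge0$ on $\{y\in W_{j-1}\mid y_j\ge0\}$, so $h_j$ vanishes on $W_j$. Induction gives $k\ge n$.

For $A=\{0\}$ and $F=\{y\mid y\succ0\}$, the same induction gives $h_1(0)=\dots=h_n(0)=0$, and so $k\ge n+1$. Thus the bounds in Theorem 3.1 (b) and (c) are sharp for $D=\mathbb{R}^n$, already within $Q_2(\mathbb{R}^n)$.

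*Remark 4.1* The bound $m$ in Corollary 4.1 persists in infinite dimensions. Let $f$ be quasiconvex on a real Hausdorff locally convex space, and let $F$ be convex. Suppose that the set of points where $f$ is not usc contains no convex set of dimension $m$, where $m\ge2$. Then $S=S_2^m(\bar x)=S_6^m(\bar x)$ for each $\bar x\in S$, with continuous affine maps as subgradients.

To see this, let $x\in S$, $I=[\bar x,x]$ and $A=L(f,<,f(\bar x))$. If $A$ has interior points, the Hahn-Banach theorem gives a nonconstant continuous affine function $h_1$ with $h_1\ge0$ on $I$ and $h_1\le0$ on $A$. Otherwise take $h_1=0$. In both cases no point of $B=A\cap h_1^{-1}(0)$ is interior to $A$, so $f$ is usc at no point of $B$. Hence $B$ is empty or $\dim B\le m-1$. Lemma 3.1 (ii), applied in the finite-dimensional span of $I\cup B$, provides $m-1$ further levels separating $I$ from $B$. They extend continuously to the whole space, and together with $h_1$ they form a common subgradient at $x$ and $\bar x$.

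We close with the sources of the tools used above. The subdifferential $\partial_k$ is a $k$-row form of the lexicographic constructions of Martínez-Legaz [11,12], and we claim no novelty for the idea. Parts (b) and (c) of Theorem 3.1 are direct applications of lexicographic separation [11,14]. Klee [9] studied conditions for separation with one level. Martínez-Legaz and Vicente-Pérez [15] characterized the convex sets that can be separated from each outside point with a prescribed number of rows. Lexicographic prices serve a similar purpose at the boundary of consumption sets in equilibrium theory [7].

Passing to the smallest face that contains the feasible set is the facial reduction of Borwein and Wolkowicz [3]. Scott [17] uses it to obtain optimality conditions without qualification for convex functions. Theorem 2.3 and its relatives were used in [1,2] to certify optimality in mixed-integer convex minimization, whereas Theorem 3.4 describes all solutions of a quasiconvex problem.

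What we add to these works is the exact number $\kappa_m(D)$ with the dimension-free bounds it implies, the equivalence with Theorem 3.2 (iv), and Theorems 3.3 and 3.4.

## 5 Conclusion

With lexicographic subgradients, the characterization of Suzuki and Kuroiwa extends to every quasiconvex objective on $\mathbb{R}^n$ and every convex feasible set. For the class $Q_m(D)$ and convex feasible sets in $D$, exactly $\kappa_m(D)$ levels are required. With fewer levels, the subdifferential and one known solution do not determine the solution set. For $m=1$ and compact $D$, the characterization needs this many levels even for continuous convex objectives. When $p$ variables are required to be integers, the same number of levels suffices, and one known solution is replaced by at most $2^p$.
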